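\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\EE{\mathbb E}\def\PP{\mathbb P}
\def\bX{\mathbf X}\def\K{\mathcal K}\def\nn{\mathsf N}
\def\si{\sigma_{\mathrm{in}}}\def\so{\sigma_{\mathrm{out}}}
\def\ov{\mathrm{ov}}\def\eps{\varepsilon}\def\ga{\gamma}

\begin{document}
\title{Communities in Fractal Gaussian Networks:\\ Recovery without separation, and why it needs three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the block model on Fractal Gaussian Networks, each of two communities is sampled from its own Gaussian multiplicative chaos in $\R^d$. Edges have range $\si$ inside a community and $\so$ across. Ghosh, Balasubramanian and Yang asked how far apart these radii must be for the communities to be detectable. We show that for $d\ge3$ they need not differ at all. Even when the communities have the same law and the edges ignore the labels, a polynomial-time algorithm classifies almost all vertices from the graph alone, once the radius exceeds a negative power of the network size. We find the sharp power for weak fractality in every dimension $d\ge3$, and for any fixed fractality in high dimension. For $d\le2$ and the free field covariance the opposite holds: with equal radii, no estimator has larger mean square overlap than the constant labelling, even if it is given the latent positions. For this covariance, the sum of two independent copies of a subcritical chaos therefore determines its summands if and only if $d\ge3$.
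\end{abstract}

\section{Community Structure and Fractality}

\textbf{The signal in a block model.} In the stochastic block model \cite{Abb} and its geometric versions \cite{ABS,GMPS,GNW}, labels act only through the edge probabilities. If edges within and across communities follow the same rule, the graph is independent of the labels. The theory is accordingly about how different the two rules must be.

Ghosh, Balasubramanian and Yang \cite{GBY} introduced the Fractal Gaussian Network (FGN), a random geometric graph sampled from a Gaussian multiplicative chaos (GMC). They also defined a block model with one chaos for each community, and left open what separation between $\si$ and $\so$ makes detection possible. Cai \cite{Cai} has since studied inference on the fractality of a single planar FGN. We know of no earlier result on the block model.

\textbf{The role of the latent dimension.} We treat the symmetric case, where both chaoses have the same parameter $\ga\in(0,\sqrt{2d})$, so that no difference in law distinguishes the communities. Let both radii be of order $n^{-\beta}$, where $n$ is the size parameter.
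\begin{itemize}[noitemsep]
\item For each $d\ge3$ there is $\alpha_d>0$ such that almost all labels can be recovered whenever $1/\beta>d+\ga^2/2-\ga\min(\ga,\alpha_d)$. The ratio $\si/\so$ plays no role and may equal one. Moreover $\alpha_d/\sqrt{2d}\to1$ as $d\to\infty$ (Theorem \ref{main}).
\item For $\ga\le\alpha_d$ this is sharp. The critical value of $1/\beta$ is $d-\ga^2/2$, the fractal dimension of the chaos (Proposition \ref{isolated}).
\item For $d\le2$, the free field covariance and $\si=\so$, recovery is impossible at every radius (Theorem \ref{planar}). Any fixed ratio other than one restores it when $\beta$ is small (Proposition \ref{separated}).
\end{itemize}
The first statement includes the normalization $\beta=1/d$ of \cite{GBY} as soon as $\ga<2\alpha_d$. In high dimension this is the whole subcritical range. The results also settle when a sum of two chaoses can be unmixed (Corollary \ref{unmix}).

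\textbf{Holes, paths and signs.} A chaos has deep holes at all scales. Where two chaoses are comparable, each partly fills the holes of the other. Our algorithm detects this from degrees and deletes the interface between the communities. It succeeds because, for $d\ge3$, most of each community stays connected after the deletion.

This last fact concerns paths along which a log-correlated field is high. Aru, Papon and Powell \cite{APP} proved that planar thick points are totally disconnected. Ding, Gwynne and Zhuang \cite{DGZ} proved that thick points contain paths when $d$ is sufficiently large. We need every $d\ge3$, prescribed endpoints, and control of a second field, so we construct the paths here. For $d\ge3$ we wrinkle a plane using the corrugations of Nash and Kuiper \cite{Nas,Kui}, and compare fields by a martingale embedding in the spirit of \cite{EMZ}. Accumulating a small gain over many scales is an idea used in \cite{DG}. Using a third dimension to percolate above level zero has a precedent in \cite{DPR}. For large $d$ we adapt the Hessian ascent of Subag \cite{Sub}.

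The planar obstruction rests on the known fact that the signs of a lattice free field, given its absolute value, form a ferromagnetic Ising model; see \cite{LW}. Closely related continuum results on the hyperbolic cosine and the sign excursions of the free field appear in \cite{ABJL,ALS}.

\textbf{Organization.} Section \ref{gmc} collects estimates on GMC. Section \ref{model} defines the model and treats two elementary regimes. Section \ref{stat} proves the main theorems, using paths that are constructed in Section \ref{geom}.

\section{Gaussian Multiplicative Chaos: Basic Estimates}\label{gmc}

Throughout, $0<\ga<\sqrt{2d}$ and $d_\pm=d\pm\ga^2/2$. We use the kernels of \cite{GBY}, with H\"older continuity added.

\begin{assumption}\label{ass}
The kernel $k:\R^d\to[0,\infty)$ is radial, positive definite and H\"older continuous, with $k(0)=1$ and $\int_1^\infty k(ue_1)\,du/u<\infty$.
\end{assumption}

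Let $X_t$ be the centered Gaussian field with independent increments in $t$ and covariance
\[G_t(x-y)=\int_0^tk(e^s(x-y))\,ds .\]
Write $X_{s,t}=X_t-X_s$. The GMC is $M=\lim_t e^{\ga X_t(x)-\ga^2t/2}dx$. One example is the \emph{Bessel kernel} $k(x)=|x|K_1(|x|)$. It gives $G_\infty(x)=K_0(|x|)$, which for $d=2$ is the covariance of the massive free field.

We use the following facts from \cite{RV}. The measure $M$ has no atoms and is carried by the points where $X_t/t\to\ga$. The mass of a cube has all negative moments. For $0<p<2d/\ga^2$ and $r\le1$,
\begin{equation}\label{mom}
\EE M(B(0,r))^p\le Cr^{d_+p-\ga^2p^2/2}.
\end{equation}
We write w.h.p.\ for ``with probability tending to one''. The symbol $o(t)$ denotes a random error, uniform in the spatial variables, whose ratio to $t$ tends to zero in probability.

\textbf{Reduction to one kernel.} In polar coordinates, $X_\infty$ has spectral measure $\mathfrak m(\rho)\rho^{-1}d\rho\,d\omega$. Here $d\omega$ is the uniform probability on the sphere, and $\mathfrak m(\rho)$ is the mass of $B(0,\rho)$ under the spectral measure of $k$. Assumption \ref{ass} gives $1-\mathfrak m(\rho)\le C\rho^{-c}$ and $\int_0^1\mathfrak m(\rho)\,d\rho/\rho<\infty$. Build the fields of two kernels from one spectral white noise. Their difference has spectral measure at most $|\mathfrak m-\mathfrak m'|\rho^{-1}d\rho\,d\omega$, so it is continuous. The chaos does not depend on the regularization \cite{Sha}, so the two chaoses differ by a continuous positive density.

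Our estimates on masses are insensitive to such a factor, and our estimates on graphs are conditional on the measures. Except in Section \ref{obstruction}, we therefore take $k=\phi*\phi$. Here $\phi$ is smooth, radial, strictly decreasing in $|x|<1/2$ and zero elsewhere, with $\int\phi^2=1$. Then $k(x)=\mathsf k(|x|^2)$ with $\mathsf k$ smooth, $\mathsf k'<0$ on $[0,1)$ and $\mathsf k=0$ on $[1,\infty)$. The increments after time $s$ have range of dependence $e^{-s}$.

\textbf{Suprema.} Let $Z$ be a centered Gaussian field on a ball of radius $Ce^{-s}$, where $s\le t$. Suppose its variance is at most $v\le Ct$, and $\|Z(z)-Z(z')\|_2\le C(e^t|z-z'|)^{1/2}$. A net of mesh $e^{-t}$ and the inequalities of Dudley and Borell \cite{AT} give
\begin{equation}\label{sup}
\EE\sup|Z|\le\sqrt{2dv(t-s)}+O(\sqrt t),\qquad \PP(\sup|Z|>\EE\sup|Z|+y)\le e^{-y^2/2v}.
\end{equation}
We record two consequences, both uniform on bounded sets. For $u\le s\le s'\le t$, apply \eqref{sup} to $X_{u,s}$, $X_{u,s'}$ and $e^{-u}\nabla X_u$. Then w.h.p.
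\begin{equation}\label{osc}
|X_s(z)-X_{s'}(z')|\le C\sqrt{t(s'-u+1)}\qquad\text{whenever }|z-z'|\le e^{-u}.
\end{equation}
Next, for a fixed finite set $\mathsf e$ put
\[\delta(z)=\mathrm{dist}(z,\mathsf e),\qquad h_t(z)=\log_+\big(e^t\min\{1,\delta(z)\}\big).\]
Apply \eqref{sup} to $X_s$ and $X_{s,t}$ on $\{\delta\le e^{-s}\}$, for each integer $s\le t$. This gives
\begin{equation}\label{loc}
|X_t(z)|\le\sqrt{2d}\,h_t(z)+o(t).
\end{equation}
We also use that $t^{-1}\min_{B(0,1)}X_t\to-\sqrt{2d}$ in probability \cite{Mad}.

\textbf{Masses.} Let $\Omega=[-1/2,1/2]^d$, and let $\mathcal D_s$ be its dyadic partition with side in $(e^{-s}/2,e^{-s}]$. Write $M=e^{\ga X_s-\ga^2s/2}M_{>s}$, where $M_{>s}$ is the chaos of the increments after time $s$. For $s\asymp t$, scaling, negative moments and \eqref{osc} give
\begin{equation}\label{lower}
\log M(Q)\ge\ga X_s(z)-d_+s-o(t)\qquad(z\in Q\in\mathcal D_s).
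\end{equation}
Call $z$ \emph{light at scale $s$} if $M_{>s}(B(z,t^5e^{-s}))\le t^{5d+1}e^{-ds}$. By Markov's inequality a given point is light w.h.p. At every light point,
\begin{equation}\label{upper}
\log M(B(z,t^5e^{-s}))\le\ga X_s(z)-d_+s+o(t).
\end{equation}

\section{The Fractal Block Model}\label{model}

The model of \cite{GBY} is built as follows.
\begin{itemize}[noitemsep]
\item Take independent copies $\bX=(X^1,X^2)$ of the field, with chaoses $M^1,M^2$ on $\Omega$. Put $S=M^1+M^2$.
\item Given these, sample independent Poisson processes of intensities $nM^1$ and $nM^2$. Their $N$ points are the vertices, with labels $\tau_v=1$ and $\tau_v=-1$ respectively.
\item Join vertices at $x,y$ independently, with probability $e^{-|x-y|^2/\si^2}$ if their labels agree and $e^{-|x-y|^2/\so^2}$ otherwise.
\end{itemize}
Unless stated otherwise, $\si=c_{\rm in}n^{-\beta}$ and $\so=c_{\rm out}n^{-\beta}$ with fixed positive $\beta,c_{\rm in},c_{\rm out}$. We put $t=\beta\log n$. W.h.p.\ no edge is longer than $te^{-t}$. From now on, light means light for both chaoses.

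\subsection{The observation model}
We observe the graph, with its vertices in uniformly random order and without positions. The overlap of an estimator $\hat\tau\in\{\pm1\}^N$ is
\[\ov(\hat\tau)=\frac1{N\vee1}\Big|\sum_v\tau_v\hat\tau_v\Big|.\]
\emph{Recovery} means that $\ov(\hat\tau)\to1$ in probability. The benchmark is the constant labelling $\mathbf 1$. Its overlap converges to $|M^1(\Omega)-M^2(\Omega)|/S(\Omega)$, which is almost surely less than one.

\subsection{Isolated vertices and the sparse regime}

\begin{proposition}\label{isolated}
If $\beta>1/d_-$, every estimator satisfies $\ov(\hat\tau)\le\ov(\mathbf 1)+o_P(1)$.
\end{proposition}

\begin{proof}
Cover $\Omega$ by cubes $Q$ of side $r=te^{-t}$, and let $q>0$ be small. Given the measures, the expected number of vertices having another vertex within distance $r$ is at most $n\sum_QS(Q)(nS(3Q))^q$. By \eqref{mom} this has mean at most $Cn\,(nr^{d-(1+q)\ga^2/2})^q=o(n)$. So all but $o_P(N)$ vertices are isolated. Given the graph and the number of isolated vertices of each label, these labels are arranged uniformly. Hence
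\[N^{-1}\sum\tau_v\hat\tau_v=\Big(N^{-1}\sum\tau_v\Big)\Big(N^{-1}\sum\hat\tau_v\Big)+o_P(1).\qedhere\]
\end{proof}

\subsection{Separated radii and the dense regime}
For small $\beta$, a difference between the radii can be read from the similarity distance of graph limit theory \cite{Lov}.

\begin{proposition}\label{separated}
For all $d$ and $\ga$ there is $\beta_0>0$ such that, if $\beta<\beta_0$ and $c_{\rm in}\ne c_{\rm out}$, some estimator has overlap exactly one w.h.p.
\end{proposition}

\begin{proof}
Put $A=d_++\ga\sqrt{2d}+1$, $\beta_0=1/(3A(A+2))$, $\sigma=n^{-\beta}$ and $r=\sigma^{A+2}$. By \eqref{sup} and \eqref{lower}, w.h.p.\ all balls centered in $\Omega$ of radius $\rho\in\{r,c\sigma\}$ have $M^i$-mass at least $\rho^A$, for any fixed $c>0$. So each ball of radius $r$ contains many vertices of each label.

Let $p_v$ be the connection probability to $v$, viewed in $L^2(M^1)\oplus L^2(M^2)$. By Chernoff's bound, the number of common neighbors of $u\ne v$ is uniformly $\mathsf c(v,u)=n\langle p_v,p_u\rangle+O(n^{2/3})$. Put
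\[D(v,w)=\max_{u\ne v,w}|\mathsf c(v,u)-\mathsf c(w,u)|.\]
If $v,w$ have equal labels and lie within distance $4r$, then $\|p_v-p_w\|_\infty\le C\sigma^{A+1}$. Hence $D(v,w)=O_P(n\sigma^{A+1})$.

Suppose their labels differ. By compactness, two Gaussians of different widths differ by at least $c$ on some ball of radius $c\sigma$ centered in $\Omega$. So $\|p_v-p_w\|^2\ge c\sigma^A$. Take $u$ within $r$ of $v$ with the label of $v$, and then do the same for $w$. This shows that $D(v,w)\ge cn\sigma^A$. The relation $D\le n\sigma^{A+1/2}$ therefore has the two communities as its connected components.
\end{proof}

\section{The Block Model as a Statistical Problem}\label{stat}

\subsection{Recovery without separation}

\begin{theorem}\label{main}
There are constants $\alpha_d>0$, $d\ge3$, with $\alpha_d/\sqrt{2d}\to1$ as $d\to\infty$, such that the following holds under Assumption \ref{ass}. If
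\begin{equation}\label{cond}
1/\beta>d+\ga^2/2-\ga\min(\ga,\alpha_d),
\end{equation}
then a polynomial-time algorithm achieves recovery for all $c_{\rm in},c_{\rm out}>0$, equal or not. In particular, for $\ga\le\alpha_d$, recovery is possible if $\beta<1/(d-\ga^2/2)$ and impossible if $\beta>1/(d-\ga^2/2)$.
\end{theorem}

\textbf{The algorithm.} It uses small constants $\theta,\eps>0$, chosen below in terms of $d,\ga,\beta$. Let $R=t^3e^{\eps t}$, and let $\mathcal B(w)$ be the set of vertices within graph distance $R$ of $w$.
\begin{itemize}[noitemsep]
\item Flag $w$ if $\deg w<e^{2\ga\theta t}$, or if
\begin{equation}\label{flag}
\min_{u\in\mathcal B(w)}\deg u>R^{-(d_++1.2\ga\sqrt d)}\,|\mathcal B(w)|.
\end{equation}
\item Delete all vertices within graph distance $R^2$ of a flagged vertex.
\item Label the largest remaining component $+1$, and all other vertices $-1$.
\end{itemize}
The number $1.2$ lies between $1$ and $\sqrt2$. Holes of one field have depth $\sqrt{2d}$ per unit of scale, while common holes of two fields have depth at most $\sqrt d$.

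\textbf{The geometric input.} Call $\alpha'>0$ \emph{admissible} if there are $c_0,R_0>0$ with the following property. For each integer $m\ge1$, w.h.p.\ as $t\to\infty$, the two points of $\mathsf e=\{0,me_1\}$ are joined by a path within distance $R_0$ of the segment $[0,me_1]$, along which
\begin{equation}\label{adm}
X^1_t\ge\alpha'h_t-o(t),\qquad X^1_t-X^2_t\ge c_0h_t-o(t).
\end{equation}

\begin{proposition}\label{paths}
Admissible numbers exist for every $d\ge3$. Their supremum $\alpha_d$ satisfies $\alpha_d/\sqrt{2d}\to1$.
\end{proposition}

This is proved in Section \ref{geom}.

\begin{proof}[Proof of Theorem \ref{main}]
The impossibility statement is Proposition \ref{isolated}. Define $\alpha$ by $1/\beta=d_+-\ga\alpha$, so that $\log n-d_+t=-\ga\alpha t$. By \eqref{cond} there is an admissible $\alpha'$ with $\alpha<\min(\ga,\alpha')$. Put $5\theta=\min(\ga-\alpha,\alpha'-\alpha,\ga,c_0)$ and $s=(1-\eps)t$.

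Call the ball of radius $e^{-(1-3\eps)t}$ around a point its \emph{vicinity}. By \eqref{osc}, we can fix $\eps$ so small that w.h.p., for each $i$, all values of $X^i_s$ and $X^i_t$ in any one vicinity are within $\theta t/2$ of each other. Define the core
\[\K^1=\{z\in\Omega:\ X^1_t(z)>(\alpha+4\theta)t,\ \ X^1_t(z)-X^2_t(z)>4\theta t\},\]
and define $\K^2$ symmetrically.

\emph{Step 1: one component of $\K^i$ carries almost all of $M^i$.} Fix interior points $x\ne y$ of $\Omega$. Take $m$ large and map $\{0,me_1\}$ to $\{x,y\}$ by a similarity. This changes the field only by a bounded range of scales. So w.h.p.\ some path in $\Omega$ joins $x$ to $y$ and satisfies \eqref{adm} with $\mathsf e=\{x,y\}$. Now add to $X^1_t$ the function
\[\ga G_t(\cdot-x)+\ga G_t(\cdot-y)\ge\ga(t-h_t)-C.\]
After this shift, the path lies in $\K^1$ w.h.p.

Write $x\not\leftrightarrow y$ if no path in $\K^1$ joins $x$ to $y$. For $|x-y|>e^{-t}$, the finite range of dependence and the Cameron--Martin formula give
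\[\EE\big[1_{x\not\leftrightarrow y}M^1(dx)M^1(dy)\big]=e^{\ga^2G_t(x-y)}\,\PP(x\not\leftrightarrow y\text{ after the shift})\,dx\,dy.\]
By dominated convergence, the integral over $|x-y|>\eta$ tends to zero for each $\eta>0$. Since $M^1$ has no atoms, $(M^1\otimes M^1)\{x\not\leftrightarrow y\}\to0$ in probability. This proves the claim.

\emph{Step 2: the graph sees the masses.} Call $Q\in\mathcal D_t$ \emph{rich} if $nS(Q)\ge t^2$. Chernoff's bound shows that w.h.p.\ the following hold for all cubes.
\begin{itemize}[noitemsep]
\item A rich cube contains between $nS(Q)/2$ and $2nS(Q)$ vertices, each of degree at least $cnS(Q)$.
\item Two vertices in equal or touching rich cubes have a common neighbor.
\end{itemize}
Call a vertex $v$ \emph{dense} if $\max_iX^i_t(v)\ge(\alpha+0.9\theta)t$. By \eqref{lower}, all cubes in its vicinity are rich. In the inner half of this vicinity, vertices at Euclidean distance $\rho$ are thus at graph distance at most $C(1+e^t\rho)$. Conversely, graph distance $j$ implies Euclidean distance at most $jte^{-t}$. In particular, all vertices used below lie in that inner half.

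\emph{Step 3: holes and filled regions are everywhere.} An \emph{$i$-hole} is a point $z\in\Omega$ that is light at scale $t$ and satisfies
\[X^i_{s,t}(z)\le-1.3\sqrt d\,\eps t.\]
A given ball of radius $e^{-s}$ in $\Omega$ contains one w.h.p. Indeed $1.3<\sqrt2$, and lightness at scale $t$ is independent of $X^i_{s,t}$.

Call $z\in\Omega$ \emph{filled} if it is light at scale $s$ and
\[\max_iX^i_{s,t}\ge-1.1\sqrt d\,\eps t\qquad\text{throughout }B(z,t^5e^{-s}).\]
A given point is filled w.h.p. To see this, take an $e^{-t}$-net of the ball, which has $e^{d\eps t+o(t)}$ points. At each of them, both fields are below $-1.05\sqrt d\,\eps t$ with probability at most $e^{-1.1d\eps t}$. Then apply \eqref{osc}.

Trials of the first kind are independent at spacing $4e^{-s}$, and trials of the second kind at spacing $3t^5e^{-s}$. A row of $t^2$ trials fails with probability at most $2^{-t^2}$. By a union bound, w.h.p.\ every point of $\Omega$ is within $Ct^2e^{-s}$ of holes of both kinds, and within $Ct^7e^{-s}$ of a filled point.

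\emph{Step 4: the cores survive.} Let $v$ be a vertex whose cube meets $\K^1$. In its vicinity, $X^1_t\ge(\alpha+3\theta)t$ and $X^1_t\ge X^2_t$. Let $w$ be within graph distance $R^2$ of $v$. By \eqref{lower}, $\deg w\ge e^{3\ga\theta t-o(t)}$.

The set $\mathcal B(w)$ contains all vertices within distance $ct^3e^{-s}$ of $w$. By \eqref{lower} at scale $s$,
\[\log|\mathcal B(w)|\ge\log n+\ga X^1_s(w)-d_+s-o(t).\]
It also contains a vertex $u$ in the cube of a $1$-hole. By \eqref{upper} for both chaoses, and \eqref{osc},
\[\log\deg u\le\log n+\ga\big(X^1_s(w)-1.3\sqrt d\,\eps t\big)-d_+t+o(t).\]
So \eqref{flag} fails, $w$ is not flagged, and $v$ is not deleted. The same holds for $\K^2$.

\emph{Step 5: the cores are disconnected from each other.} Suppose a path of undeleted vertices goes from a cube meeting $\K^1$ to a cube meeting $\K^2$. Along an edge, $\bX_s$ and $\bX_t$ change by $o(t)$.

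Suppose first that $\max_iX^i_t$ drops below $(\alpha+\theta)t$ on the path, and let $v$ be the first vertex where it does. Then $v$ is dense, so $\mathcal B(v)$ contains a vertex in the cube of a hole. By \eqref{upper}, that vertex has degree at most $e^{1.5\ga\theta t+o(t)}$. It is flagged and $v$ is deleted, a contradiction. So every vertex of the path is dense.

The function $X^1_s-X^2_s$ changes sign along the path. Hence it is $o(t)$ at some vertex $v$ of the path. Let $w$ be a vertex in the cube of a filled point $z$ within $Ct^7e^{-s}$ of $v$. Its graph distance from $v$ is at most $R^2$, and $\mathcal B(w)\subset B(z,2t^4e^{-s})$. On this ball, both $X^1_s$ and $X^2_s$ equal $X^1_s(v)+o(t)$. By \eqref{upper} and \eqref{lower},
\begin{align*}
\log|\mathcal B(w)|&\le\log n+\ga X^1_s(v)-d_+s+o(t),\\
\log\deg u&\ge\log n+\ga\big(X^1_s(v)-1.1\sqrt d\,\eps t\big)-d_+t-o(t)\qquad(u\in\mathcal B(w)).
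\end{align*}
So \eqref{flag} holds, $w$ is flagged and $v$ is deleted. This is again a contradiction.

By Steps 1, 2 and 4, all but $o_P(N)$ vertices of each community lie in a single component of the remaining graph. By Step 5 these two components are distinct. The largest component is therefore one of them, and $\ov(\hat\tau)\to1$.
\end{proof}

\subsection{The obstruction in dimensions one and two}\label{obstruction}

\begin{theorem}\label{planar}
Let $d\le2$, let $k$ be the Bessel kernel, and let $\si=\so$ take any value. For every $n$ and every estimator, even one that is given $S$ and the positions of all vertices,
\[\EE\,\ov(\hat\tau)^2\le\EE\,\ov(\mathbf 1)^2.\]
In particular, recovery is impossible.
\end{theorem}

\begin{proof}
Put $\Delta=M^1-M^2$. We first show that
\begin{equation}\label{ferro}
\EE[\Delta(f)\Delta(g)\mid S]\ge0\qquad\text{for continuous }f,g\ge0.
\end{equation}
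If $d=1$, regard $\Omega$ as a segment of the first axis in $\R^2$. Let $X^{i,\eta}$ be independent massive free fields on $\eta\mathbb Z^2$, with spectral density
\[(2\pi)^{-1}\Big(1+4\eta^{-2}\textstyle\sum_j\sin^2(\eta\xi_j/2)\Big)^{-1}\quad\text{on }[-\pi/\eta,\pi/\eta]^2.\]
Extend them to be constant on lattice cells. Let $M^{i,\eta}$ be their exponentials on $\Omega$, normalized to have mean $dx$. Define $S^\eta$ and $\Delta^\eta$ accordingly.

The approximation theorem \cite[Theorem 25]{Sha} gives convergence of chaoses under three conditions: the covariances converge in measure, so does the Cameron--Martin shift associated with each vector of the underlying Hilbert space, and the total masses are uniformly integrable. Here the covariances are Green functions of a killed random walk. They converge to $K_0$ off the diagonal and are at most $\log(1/(|x-y|\vee\eta))+C$. With one spectral white noise for all $\eta$, this gives the first two conditions. Kahane's convexity inequality gives the third. So $(S^\eta,\Delta^\eta)\to(S,\Delta)$ in law.

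The fields $U=(X^{1,\eta}+X^{2,\eta})/2$ and $V=(X^{1,\eta}-X^{2,\eta})/2$ are independent. Up to one constant factor, $S^\eta$ and $\Delta^\eta$ have densities
\[e^{\ga U}\cosh(\ga|V|)\qquad\text{and}\qquad e^{\ga U}\sinh(\ga|V|)\,\mathrm{sgn}\,V.\]
Restrict $V$ to the finitely many relevant sites. Its inverse covariance matrix has nonpositive off-diagonal entries, since the covariance is the Green function of the killed walk observed on those sites. Given $U$ and $|V|$, the signs thus form a ferromagnetic Ising model with no external field. By Griffiths' first inequality, their pair correlations are nonnegative. Hence
\[\EE[\Delta^\eta(f)\Delta^\eta(g)\Psi(S^\eta)]\ge0\]
for every bounded continuous $\Psi\ge0$ that vanishes on measures of large total mass. Letting $\eta\to0$ proves \eqref{ferro}.

It follows that $\EE[\Delta\otimes\Delta\mid S]$ has a nonnegative density $H$ with respect to $S\otimes S$. Given $M^1,M^2$, the positions $x_v$ are Poisson with intensity $nS$, and the labels are then independent with means $(d\Delta/dS)(x_v)$. The edges depend only on the positions. Given $S$, the positions and the graph, the mean of $\tau_v\tau_w$ is therefore $H(x_v,x_w)\ge0$ for $v\ne w$. So the conditional mean of $\sum_{v,w}\tau_v\tau_w\hat\tau_v\hat\tau_w$ is maximized by $\hat\tau=\mathbf 1$.
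\end{proof}

\subsection{Unmixing two chaoses}

\begin{corollary}\label{unmix}
For the Bessel kernel and any $0<\ga<\sqrt{2d}$, the unordered pair $\{M^1,M^2\}$ is almost surely a measurable function of $M^1+M^2$ if and only if $d\ge3$. The positive statement holds for every kernel in Assumption \ref{ass}.
\end{corollary}

\begin{proof}
Let $d\ge3$. Apply Theorem \ref{main} with $\beta=1/d_+$ and $\si=\so$. The unordered pair of measures $n^{-1}\sum_{\hat\tau_v=\pm1}\delta_{x_v}$ converges in probability to $\{M^1,M^2\}$. Given $S$, it is independent of $\{M^1,M^2\}$. So the conditional law of the latter is a point mass.

Let $d\le2$. If the pair were a function of $S$, then so would be $\Delta(f)\Delta(g)$. By \eqref{ferro}, $\Delta$ would have constant sign. But $M^1$ and $M^2$ are nonzero and mutually singular, since $X^1_t/t$ tends to $\ga$ at $M^1$-almost every point and to $0$ at $M^2$-almost every point.
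\end{proof}

\section{Communities in the FGN: a geometric perspective}\label{geom}

It remains to prove Proposition \ref{paths}. Throughout, $\mathsf e=\{0,me_1\}$. By \eqref{osc}, we may change $t$ by a bounded amount whenever convenient.

\subsection{Neutral paths in a plane}

\begin{lemma}\label{flat}
The points of $\mathsf e$ are joined by a path in the coordinate plane $\R^2$, within distance $1$ of the segment, along which $|\bX_t|=o(t)$.
\end{lemma}

\begin{proof}
Say that an event is \emph{likely} if it fails with probability at most $e^{-ct}$ for large $t$. Fix $\eps>0$.

\emph{One field.} A unit square has a horizontal crossing in $\{X_t<1\}$ or a vertical crossing in $\{X_t>-1\}$. By symmetry, the first event has probability at least $1/2$. Stretch the field horizontally by $1+\eta$, and let $k_\eta$ be the stretched kernel. Using the same spectral white noise at each scale, couple the stretched and original fields so that their difference has variance at most $Ct\|\hat k-\hat k_\eta\|_{L^1(\R^2)}$. This norm tends to zero with $\eta$.

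For small $\eta$, \eqref{sup} now shows that a $(1+\eta)\times1$ rectangle is crossed lengthwise in $\{X_t<\eps t/2\}$ with probability at least $1/3$. The optimal crossing level is $1$-Lipschitz in the supremum norm. By Gaussian concentration, a crossing in $\{X_t<\eps t\}$ is likely. Gluing $O(1/\eta)$ horizontal and vertical crossings gives the same for a $3\times1$ rectangle, and for a circuit in a square annulus.

\emph{Two fields.} Fix a large integer $J$ and put $K=t/J$. Let $\pi_1$ be the long axis of a $3\times1$ rectangle, extended at both ends. By \eqref{sup}, it is likely that $|\bX_K|\le4K$ on $\pi_1$.

Suppose $\pi_j$ is given, and put $r=e^{-jK}$. Call $z\in r\mathbb Z^2$ good if the annulus between the squares of sides $r$ and $3r$ centered at $z$ contains a surrounding circuit on which
\[|\bX_{jK,(j+1)K}|\le4K,\qquad \bX_{jK}(z)\cdot\bX_{jK,(j+1)K}\le|\bX_{jK}(z)|\,K/J.\]
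The circuits of adjacent good sites intersect. Given $\bX_{jK}$, each site is likely to be good, by the previous step applied to one linear combination of the two fields. These events have bounded range of dependence. So it is likely that every square of side $3tr$ near the rectangle contains at most $C_J$ bad sites.

In that case each axis-parallel $3tr\times tr$ rectangle is crossed by a full row or column of good sites. We can then follow $\pi_j$, within distance $Ctr$, by a path $\pi_{j+1}$ in the union of the circuits. It is also likely that $\bX_{jK}$ oscillates by at most $K/J$ over such distances.

Put $b_j=\sup_{\pi_j}|\bX_{jK}|$. Then $b_j\le5jK$, and
\[b_{j+1}^2\le b_j^2+Cb_jK/J+CK^2\le b_j^2+C'K^2\]
with absolute constants. Hence $b_J\le Ct/\sqrt J$. For large $J$, a lengthwise crossing in $\{|\bX_t|<\eps t\}$ is therefore likely.

\emph{Endpoints.} Consider a rectangle of the same shape and width $e^{-u}$, where $0\le u\le t$. It is likely that $|\bX_u|\le\eps t$ on it. Apply the last step to $\bX_{u,t}$ if $t-u\ge\eps t$, and apply \eqref{sup} otherwise. Uniformly in $u$, a crossing in $\{|\bX_t|<5\eps t\}$ is likely. A chain of $O(t)$ such rectangles, shrinking geometrically towards the endpoints, connects their $e^{-t}$-neighborhoods. In these neighborhoods $|\bX_t|=o(t)$. Since $\eps$ was arbitrary, the lemma follows.
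\end{proof}

\subsection{A wrinkled plane in three dimensions}

We show that admissible numbers exist for $d\ge3$, working in a subspace $\R^3$. At many scales we push the plane, with slope $a$, in the normal direction in which $X^1$ increases. Each push gains order $a$, but changes the covariance along the surface only at order $a^2$. So Lemma \ref{flat} can still be used on the surface.

Let $\mathsf A$ be a large constant. Then let $a$ be small, with $L=a^{-4}$ an integer. Put
\[L^{8\kappa}=1+\mathsf Aa^2,\qquad r_i=L^{-i},\qquad \ell_i=r_i^{1-\kappa}=e^{-s_i},\qquad \|f\|_r=\max_{0\le l\le2}r^l\|D^lf\|_\infty,\]
where the first relation defines $\kappa$. Note that $L^\kappa=1+O(a^2)$. Assume $t=s_{J+1/2}$ for an integer $J$, and put $T=t/(1-\kappa)$. In this subsection, constants do not depend on $a,m,t$. The errors $o(t)$ may depend on $a$ and $m$.

\textbf{Step 1: the surface.} Start from $F_0(x)=(x,0)$ on $\R^2$. Steps $4j+1,\dots,4j+4$ of the construction form a stage, during which $\Lambda=r_{4j}^{-\kappa}$. At step $i$, let $E=DF_{i-1}/\Lambda$ and let $\nn$ be the unit normal. A tilde denotes mollification at scale $r_i$. Set
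\[F_i=F_{i-1}+\Lambda r_i\,(f\tilde\nn+\tilde Ev),\qquad\|f\|_{r_i}\le Ca,\quad\|v\|_{r_i}\le Ca^2,\]
for a scalar $f$ and a planar vector field $v$ to be specified. As long as $E^{\mathsf T}E=I+O(a^2)$, this gives
\begin{equation}\label{size}
\|F_i-F_{i-1}\|_{r_i}\le Ca\ell_i,\qquad\|D^2F_i\|_\infty\le Ca\ell_ir_i^{-2}.
\end{equation}
In particular $r_i\|DE\|_\infty\le a^4$ at step $i$. Hence
\begin{equation}\label{diff}
DF_i/\Lambda=E+\nn\otimes r_i\nabla f+E\,r_iDv+O(a^5).
\end{equation}
Since $\nn^{\mathsf T}E=0$, the metric $E^{\mathsf T}E$ increases by
\[r_i^2\,\nabla f\otimes\nabla f+r_i(Dv+Dv^{\mathsf T})+O(a^4).\]

Suppose $\|E^{\mathsf T}E-I\|\le a^2$ at the start of a stage. Its first step is a \emph{push}. There $v=0$, and $f$ is given in Step 2; it vanishes on $\mathsf e$, and its bound does not involve $\mathsf A$. Let $e^1,e^2,e^3$ be $e_1$ and its rotations by $\pm2\pi/3$. The matrices $e^l\otimes e^l$ form a basis of the symmetric matrices and sum to $3I/2$. For $\mathsf A$ large, the defect after the push can thus be written as
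\[(1+\mathsf Aa^2)I-E^{\mathsf T}E=\tfrac12\textstyle\sum_lb_l^2\,e^l\otimes e^l,\qquad b_l\asymp a.\]
In the three remaining steps, $r_i\|\nabla b_l\|_\infty\le Ca^3$. In the $l$th of them take
\[f=\frac{\tilde b_l}{2\pi}\sin\vartheta,\qquad v=-\frac{\tilde b_l^2}{16\pi}\sin(2\vartheta)\,e^l,\qquad\vartheta=2\pi e^l\cdot x/r_i.\]
Since $\cos^2\vartheta-\frac12\cos2\vartheta=\frac12$, the metric increases by $\frac12b_l^2e^l\otimes e^l+O(a^3)$. The stage ends with metric $(1+\mathsf Aa^2)I+O(a^3)$. Updating $\Lambda$ restores the induction hypothesis. Both sines vanish on $\mathsf e$, so every $F_i$ fixes $\mathsf e$.

Over distances at most $r_{i-1}$, the normalized differential of $F_{i-2}$ varies by $O(a^4)$; here $F_i=F_0$ for $i<0$. By \eqref{diff}, the next two steps add a normal term of size $O(a)$ and an error $O(a^2)$. Therefore
\begin{equation}\label{gram}
r_i^{2\kappa}DF_i(x)^{\mathsf T}DF_i(y)=I+O(a^2)\qquad(|x-y|\le r_{i-1}).
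\end{equation}
Integrate this along segments. When $r_l\le|x-y|\le r_{l-1}$ with $l<i$, first replace $F_i$ by $F_l$ using \eqref{size}; use $F_0$ if $|x-y|\ge1$. We obtain, for all $x,y$,
\begin{equation}\label{dist}
|F_i(x)-F_i(y)|=(1+O(a^2))\,|x-y|\,\big((|x-y|\vee r_i)\wedge1\big)^{-\kappa}.
\end{equation}
The final surface is $F=F_J$.

\textbf{Step 2: the pushes.} Let $i\equiv1\pmod 4$. Let $\mathcal P_i$ consist of the points $g\in\frac65r_i\mathbb Z^2$ that are within distance $2$ of the segment and satisfy $\delta(g)\ge3r_i$. Put $p_g=F_{i-1}(g)$. Let $\xi_g$ be the derivative $\nn(g)\cdot\nabla X^1_{s_i,s_i+1}(p_g)$, normalized to have variance one.

By \eqref{dist}, the points $p_g$ are more than $\ell_i$ apart. Given the earlier pushes, the $\xi_g$ are thus independent standard Gaussians. The covariance of $\xi_g$ with $X^1_{s_i,s_i+1}(p)$ is
\[\psi_g(p)=\chi(|p-p_g|^2/\ell_i^2)\;\nn(g)\cdot(p-p_g)/\ell_i .\]
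Here $\chi$ is a fixed smooth function. It is positive on $[0,1)$ and zero beyond, because $\mathsf k'<0$ on $[0,1)$. With $\chi_g(x)=\chi(|x-g|^2/r_i^2)$, the push is
\[f=a\sum_g\eta_g\chi_g,\qquad\eta_g=\xi_g\exp\Big(-\sum_{|g'-g|\le3r_i}\xi_{g'}^2\Big).\]
The $\eta_g$ are bounded, so Step 1 holds for every realization. By \eqref{size} and \eqref{dist}, $\psi_g\circ F_i$ is supported in $B(g,2r_i)$, and
\begin{equation}\label{psi}
\|\psi_g\circ F_i\|_{r_i}\le Ca,\qquad\psi_g\circ F_i=\chi_gf+O(a^2).
\end{equation}

Put $\mu_i=\sum_g\xi_g\,\psi_g\circ F_i$, and let $\bar\mu_i$ be its mean given the earlier pushes. We have $\EE\xi_g\eta_g\ge c$, and $\EE\xi_g\eta_{g'}=0$ for $g\ne g'$. So $\bar\mu_i\ge ca\sum_g\chi_g^2-Ca^2$. The grid has covering radius less than $0.85r_i$. Within distance $1$ of the segment, it follows that $\bar\mu_i\ge ca$ where $\delta\ge4r_i$. Also $\bar\mu_i=0$ where $\delta\le r_i$. Summing over the pushes gives, in this region,
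\begin{equation}\label{gain}
\sum_i\bar\mu_i(x)\ge\frac{ca}{\log L}\,h_T(x)-C.
\end{equation}

We next represent the fluctuation of $\mu_i$. The derivative $\partial\mu_i/\partial\xi_g$ equals
\[\psi_g\circ F_i+a\sum_{g',g''}\xi_{g'}\frac{\partial\eta_{g''}}{\partial\xi_g}\,\chi_{g''}\;\Lambda r_i\tilde\nn\cdot(\nabla\psi_{g'})\circ F_i .\]
Only terms with $|g'-g''|\le3r_i$ contribute. For them, the exponential factor in $\eta_{g''}$ makes $\xi_{g'}\partial\eta_{g''}/\partial\xi_g$ bounded. So this derivative is supported in $B(g,4r_i)$, and its $\|\cdot\|_{r_i}$-norm is at most $Ca$.

By adding independent Brownian bridges, write $\xi_g=W_g(1)$ for Brownian motions $W_g$. Let $\mathcal F$ be the $\sigma$-field generated by all of them. The Clark--Ocone formula gives
\begin{equation}\label{clark}
Z_0:=\sum_i(\mu_i-\bar\mu_i)=\sum_i\sum_{g\in\mathcal P_i}\int_0^1\zeta_{g,u}\,dW_g(u).
\end{equation}
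Here $\zeta_{g,u}$ is a conditional mean of $\partial\mu_i/\partial\xi_g$, so it obeys the same bounds. Running the pushes one after another makes \eqref{clark} the final value of a continuous martingale. Its bracket is the kernel $\Gamma=\sum_{i,g}\int_0^1\zeta_{g,u}^{\otimes2}\,du$.

\textbf{Step 3: each scale sees only the coarser wrinkles.} Let $\bX^{[i]}=\bX_{s_{i-1/2}\vee0,\,s_{i+1/2}}$ and $\bX^\sharp=\sum_{i=0}^J\bX^{[i]}\circ F_i$. We claim that, on bounded sets,
\begin{equation}\label{sharp}
|\bX_t\circ F-\bX^\sharp|\le Ca^3h_T+o(t).
\end{equation}
Put $\Theta_i(z)=\ell_{i+1/2}\sup_{B(z,2\ell_{i+1/2})}|\nabla\bX^{[i]}|$. These variables are independent in $i$ and have uniform Gaussian tails. Let $z$ be the point of an $e^{-t}$-net nearest to $F(x)$. The error at $x$ is at most
\[\sum_i\Theta_i(z)\,|F(x)-F_i(x)|/\ell_{i+1/2}.\]
Put $u=\lfloor t-h_t(F(x))\rfloor$. For the terms with $\ell_{i+1/2}>e^{-u}$, use $|F(x)-F_i(x)|\le Ce^{-u}$, which follows from \eqref{dist}. They contribute at most $C\max_i\Theta_i(z)=o(t)$. For the other terms, use $|F-F_i|\le Ca^3\ell_{i+1/2}$, from \eqref{size}. There are at most $t-u+1$ such terms, and at most $C_me^{3(t-u)}$ relevant net points. Chernoff's bound and a union bound show that these $\Theta_i(z)$ sum to at most $C(t-u)+o(t)$. Finally $h_t\circ F\le h_T+o(t)$ by \eqref{dist}. This proves \eqref{sharp}.

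\textbf{Step 4: the covariance is almost flat.} The surface depends on the field only through the $\xi_g$. Apply Gaussian regression to each push in turn. Given $\mathcal F$, the coordinates of $\bX^\sharp$ are independent Gaussian fields with means $\sum_i\mu_i$ and $0$. Their covariances are
\begin{equation}\label{covs}
(1-\kappa)G_T+\int_0^tD_s\,ds-\sum_{i,g}(\psi_g\circ F_i)^{\otimes2}\qquad\text{and}\qquad(1-\kappa)G_T+\int_0^tD_s\,ds.
\end{equation}
Here, for $s_{i-1/2}\le s<s_{i+1/2}$ and $r=e^{-s/(1-\kappa)}$,
\[D_s(x,y)=\mathsf k\big(e^{2s}|F_i(x)-F_i(y)|^2\big)-\mathsf k\big(|x-y|^2/r^2\big).\]

Call a kernel $D$ \emph{small at scale $r$} if it vanishes for $|x-y|>8r$ and, for multi-indices $p,q$,
\[r^{|p|+|q|}|\partial_x^p\partial_y^qD|\le\begin{cases}Ca^2&\text{if }|p|,|q|\le1,\\ Ca^2L&\text{if }|p|,|q|\le2.\end{cases}\]
The kernel $D_s$ is small at its scale $r$. Its support is controlled by \eqref{dist}. By \eqref{gram}, the two arguments of $\mathsf k$ differ by $O(a^2)$ there, as do their scaled derivatives of order at most one in each variable. For second derivatives, use $r^{1+\kappa}\|D^2F_i\|_\infty\le CaL^{1/2}$. By \eqref{psi} and the bounds on $\zeta_{g,u}$, the contributions of push $i$ to \eqref{covs} and to $\Gamma$ are small at scale $r_i$.

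A kernel that is small at scale $r$ satisfies, for Schwartz functions $\varphi$,
\begin{equation}\label{form}
|\langle\varphi,D\varphi\rangle|\le Ca^2\int_{\R^2}\frac{r^2\,|\hat\varphi(\xi)|^2}{1+|r\xi|^2+L^{-2}|r\xi|^4}\,d\xi.
\end{equation}
To prove this, scale to $r=1$ and write $\varphi=(1-\Delta+L^{-2}\Delta^2)\varphi_0$, with $\Delta$ the Laplacian. Integration by parts and Schur's test bound the left side by
\[Ca^2\big(\|\varphi_0\|_2^2+\|\nabla\varphi_0\|_2^2+L^{-2}\|\Delta\varphi_0\|_2^2\big).\]
This is the right side of \eqref{form}.

Integrate the weight in \eqref{form} against $dr/r$ over $[e^{-T},1]$, or sum it over the $r_i$. The result is at most $C\log L$ times
\[w(\xi)=\min\{1,\ |\xi|^{-2},\ L^2e^{2T}|\xi|^{-4}\}.\]
The planar Fourier transform of $k$ is nonnegative, and bounded below on the unit disc. So $G_T$ has planar spectral density at least $cw$ for $|\xi|\le e^{T-1}$.

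To cover higher frequencies, let $\mathbf V$ be an independent pair of independent stationary Gaussian fields with spectral density $L^2e^{2T}(e^{2T}+|\xi|^2)^{-2}$. By \eqref{sup}, $|\mathbf V|=o(t)$ on bounded sets. Let $\Sigma$ be $(1-\kappa)G_T$ plus the covariance of $V^1$. Its spectral density is at least $cw$ everywhere. Put $\eps=Ca^2\log L$. As quadratic forms, $0\le\Gamma\le\eps\Sigma$, and both conditional covariances of $\bX^\sharp+\mathbf V$ lie between $(1-\eps)\Sigma$ and $(1+\eps)\Sigma$.

\textbf{Step 5: coupling with a flat field.} Two centered Gaussian fields with covariances in this range can be coupled so that their difference is Gaussian with covariance at most $4\eps^2\Sigma$. Indeed, on the Cameron--Martin space of $\Sigma$ their covariances are operators $I+B_1$ and $I+B_2$, with $\|B_l\|\le\eps$. Apply $(I+B_1)^{1/2}$ and $(I+B_2)^{1/2}$ to the same white noise.

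Do this conditionally on $\mathcal F$, independently for the two coordinates. Couple the centered first coordinate of $\bX^\sharp+\mathbf V$ with a field $Z_1$ of covariance $\Sigma-\Gamma$. Couple the second with a field $Y^2$ of covariance $\Sigma$. Put $Y^1=Z_0+Z_1$. For a finitely supported signed measure $\varphi$,
\[\EE e^{\mathrm i\langle\varphi,Y^1\rangle}=e^{-\langle\varphi,\Sigma\varphi\rangle/2}\;\EE e^{\mathrm i\langle\varphi,Z_0\rangle+\langle\varphi,\Gamma\varphi\rangle/2}=e^{-\langle\varphi,\Sigma\varphi\rangle/2},\]
because the martingale \eqref{clark} has bounded bracket. Unconditionally, $Y^1$ and $Y^2$ are thus independent centered Gaussian fields with covariance $\Sigma$.

Given $\mathcal F$, each coupling error has covariance at most $4\eps^2\Sigma$. Its expected supremum on any set is therefore at most that of $2\eps|Y^1|$. The proof of \eqref{loc} then bounds it by $C\eps h_T+o(t)$. Together with \eqref{sharp}, this gives
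\[\bX_t\circ F=\mathbf Y+\Big(\sum_i\bar\mu_i,\ 0\Big)+O(\eps h_T)+o(t).\]

The pair $\mathbf Y$ has the law of $\sqrt{1-\kappa}\,\bX_T+\mathbf V$ on the flat plane. Lemma \ref{flat} gives a planar path $\pi$ between the points of $\mathsf e$ on which $|\mathbf Y|=o(t)$. By \eqref{gain}, for $x\in\pi$,
\[X^1_t(F(x))\ge\Big(\frac{ca}{\log L}-Ca^2\log L\Big)h_T(x)-o(t),\qquad|X^2_t(F(x))|\le Ca^2(\log L)\,h_T(x)+o(t).\]
The path $F(\pi)$ joins the points of $\mathsf e$ within distance $2$ of the segment. Since $\log L=4\log(1/a)$ and $h_t\circ F\le h_T+o(t)$, it satisfies \eqref{adm} with positive $\alpha'$ and $c_0$ once $a$ is small. This proves the first assertion of Proposition \ref{paths}.

\subsection{Hessian ascent in high dimensions}

By \eqref{loc}, $\alpha_d\le\sqrt{2d}$. Applied to $(X^1+X^2)/\sqrt2$, the same bound gives $X^1_t+X^2_t\le2\sqrt d\,h_t+o(t)$. So for $\alpha'>\sqrt d$, the first inequality in \eqref{adm} implies the second. Fix a small $\eps>0$. It suffices to prove the first inequality with $\alpha'=(1-2\eps)\sqrt{2d}$ for all large $d$. In this subsection $C$ and $c$ are absolute constants, while $o(t)$ may depend on $d$.

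\textbf{Step 1: smoothing by the heat kernel.} Add to $X^1_\infty$ an independent smooth field with stationary increments, so that the spectral measure becomes $\rho^{-1}d\rho\,d\omega$. Let $U(\cdot,s)$ be the convolution of the sum with the Gaussian density of covariance $e^{-2s}I/d$. The convolution of $X^1_\infty$ differs from $X^1_s$ by a field of bounded variance. By \eqref{sup}, $U(z,s)=X^1_s(z)+o(t)$ on bounded sets, simultaneously for any $O(t)$ times $s\le t$.

Define
\[U_{z,s}(w,u)=U(z+e^{-s}w,s+u),\qquad H(z,s)=e^{-2s}\big(\nabla^2U-d^{-1}(\Delta U)I\big)(z,s).\]
The heat equation reads $\partial_sU=-d^{-1}e^{-2s}\Delta U$. Hence, for unit vectors $v$,
\begin{equation}\label{heat}
\partial_sU+e^{-2s}\partial_v^2U=v^{\mathsf T}Hv.
\end{equation}
By rotation invariance, $H$ is the traceless part of a GOE matrix. Its off-diagonal variance is
\[\frac1{d(d+2)}\int_0^\infty\rho^3e^{-\rho^2/d}\,d\rho=\frac d{2(d+2)}.\]
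Its spectrum thus follows the semicircle law with edge $(1+o(1))\sqrt{2d}$.

At time $s$, consider two families of linear functionals of the field. The first consists of the derivatives of $U_{z,s}$ of orders $1$ to $4$, in unit directions of $\R^{d+1}$, at points with $0\le u\le1$. The second consists of $\mathrm{tr}(BH(z,s))$ with $\|B\|_{\rm HS}\le1$. At frequency $e^s\sqrt d\,\rho\,\omega$, the multiplier of each has $L^2(d\omega)$-norm at most $C\rho e^{-c\rho^2}$. This is because the moments of $\sqrt d\,\omega\cdot v$ are bounded uniformly in $d$, and so is the variance of $d\,\omega^{\mathsf T}B\omega$. By Cauchy--Schwarz, two such functionals at times $s,s'$ satisfy
\begin{equation}\label{decor}
|\mathrm{Cov}|\le Ce^{-|s-s'|}.
\end{equation}

\textbf{Step 2: moving a path.} Fix a small time step $\eta$. Put $A=4\eta^{-1/2}$ and $q=\lceil\eta d\rceil$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, and let $\bar\lambda\le\lambda_4$ be the average of $\lambda_4,\dots,\lambda_{q+3}$. By the Hoffman--Wielandt inequality, $\bar\lambda$ is $q^{-1/2}$-Lipschitz in the Hilbert--Schmidt norm.

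Along any path there is a continuous unit vector $v$, a function of the path parameter, such that
\begin{equation}\label{dir}
v^{\mathsf T}Hv\ge\lambda_4-1,\qquad|e^{-s}\,v\cdot\nabla U|\le\sqrt\eta.
\end{equation}
To build it, subdivide the path finely. At node $l$, choose a unit vector $v_l$ in the span of the top four eigenvectors, orthogonal to $\nabla U$, $v_{l-1}$ and $Hv_{l-1}$. Between nodes use $v_{l-1}\cos\vartheta+v_l\sin\vartheta$, with $0\le\vartheta\le\pi/2$.

Let $\mathcal R(z,s)$ be the supremum of $|\partial_p^lU_{z,s}(w,u)|$ over $1\le l\le3$, $|p|=1$, $|w|\le A+2$ and $0\le u\le1$. Let $\mathcal N$ be a $\sqrt\eta$-net of $B(0,A)$ with $|\mathcal N|\le(C/\eta)^d$. Taylor's formula, \eqref{heat} and \eqref{dir} show that, for each point $z'\in B(z,Ae^{-s})$ of the path,
\begin{equation}\label{step}
U\big(z'+\sqrt{2\eta}\,e^{-s}v,\ s+\eta\big)-U(z',s)\ge\eta\,\Phi(z,s),
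\end{equation}
where
\[\Phi(z,s)=\min_{w\in\mathcal N}\bar\lambda(z+e^{-s}w,s)-C\sqrt\eta\,\mathcal R(z,s)-3.\]

\textbf{Step 3: the gain is uniform in space.} By \eqref{decor} and Dudley's bound, $\EE\mathcal R\le C\sqrt{d\log A}$. By Gaussian concentration, the minimum over $\mathcal N$ lowers the mean of $\bar\lambda$ by at most $C\sqrt{q^{-1}\log|\mathcal N|}$. This is bounded as $d\to\infty$. The semicircle law now gives $\EE\Phi\ge(1-\eps)\sqrt{2d}$, for $\eta$ small and then $d$ large.

Let $t=J\eta$ and $u=(J-i)\eta$. The sum $\eta\sum_{i\le j<J}\Phi(z,j\eta)$ is a Lipschitz function of the white noise, with constant at most
\[C(q^{-1/2}+\sqrt\eta)\sqrt u\le C'\sqrt{\eta u}\qquad(d\text{ large}).\]
Indeed, under a shift of the noise, the change of the $j$th value of $\Phi$ is bounded by $q^{-1/2}$ times the change of one functional from Step 1, plus $C\sqrt\eta$ times the change of another. By \eqref{decor}, $\eta$ times any signed sum of such functionals, one for each $j$, has variance at most $Cu$.

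Take $\eta\le c\eps^2$. Gaussian concentration then gives, for $y\ge0$,
\[\PP\Big(\eta\sum_{i\le j<J}\Phi(z,j\eta)<\alpha'u-y\Big)\le\exp\Big(-\frac{(\eps\sqrt{2d}\,u+y)^2}{C\eta u}\Big)\le e^{-2du-y}.\]
Take $y=\sqrt t$ and an $e^{-t}$-net. For each $i$, the number of net points within $2Ae^{-i\eta}$ of $\mathsf e$ is at most $C_{d,\eta,m}e^{du}$. For $i=0$, the same holds for the net points within $2A$ of the segment. A union bound shows that w.h.p., for all these pairs $(i,z)$,
\begin{equation}\label{unif}
\eta\sum_{i\le j<J}\Phi(z,j\eta)\ge\alpha'(t-i\eta)-\sqrt t.
\end{equation}

\textbf{Step 4: the path.} Start with the segment at time $0$. At time $j\eta$, move the current path as in \eqref{step}. Then reconnect its ends to $\mathsf e$ by straight segments, whose points are born at time $(j+1)\eta$. After time $j\eta$, any point moves by at most $3\eta^{-1/2}e^{-j\eta}$ in total. So the final path stays within $2A$ of the segment.

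Let $z'$ be a point of the final path, born at time $i\eta$, and let $z$ be the nearest net point. At each time $j\eta\ge i\eta$, its ancestor lies in $B(z,Ae^{-j\eta})$. At birth, either $i=0$ or the ancestor is within $e^{-i\eta}$ of $\mathsf e$. In both cases \eqref{sup} shows that $U=o(t)$ there. Summing \eqref{step} and using \eqref{unif},
\[X^1_t(z')\ge\alpha'(t-i\eta)-o(t)\ge\alpha'h_t(z')-o(t).\]
This completes the proof of Proposition \ref{paths}. \qed

\section{Conclusion}

Whether the symmetric fractal block model needs separated radii is decided by the latent dimension. For $d\ge3$ it does not: the holes of the chaos reveal the interface, and each community stays connected away from it. For $\ga\le\alpha_d$, recovery holds up to the exponent at which almost all vertices become isolated. For $d\le2$ and the free field covariance, equal radii make the posterior correlation of any two labels nonnegative, and this rules out recovery.

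Several questions remain. Our constant $\alpha_3$ is not explicit. For $\ga>\alpha_d$, a gap is left between \eqref{cond} and Proposition \ref{isolated}. In the plane, we have not found the critical exponent $\beta$ for separated radii, nor how fast $\si/\so$ may tend to one.

\begin{thebibliography}{GMPS}
\bibitem[Abb]{Abb} E. Abbe. Community detection and stochastic block models: recent developments. \emph{J. Mach. Learn. Res.} 18, 2018.
\bibitem[ABS]{ABS} E. Abbe, F. Baccelli and A. Sankararaman. Community detection on Euclidean random graphs. \emph{Inf. Inference} 10, 2021.
\bibitem[ABJL]{ABJL} E. A\"id\'ekon, N. Berestycki, A. Jego and T. Lupu. Multiplicative chaos of the Brownian loop soup. \emph{Proc. Lond. Math. Soc.} 126, 2023.
\bibitem[ALS]{ALS} J. Aru, T. Lupu and A. Sep\'ulveda. Excursion decomposition of the 2D continuum Gaussian free field. Preprint, 2023.
\bibitem[APP]{APP} J. Aru, L. Papon and E. Powell. Thick points of the planar GFF are totally disconnected for all $\gamma\ne0$. arXiv:2209.04247.
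\bibitem[AT]{AT} R. Adler and J. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem[Cai]{Cai} C. Cai. Single-graph inference for fractal Gaussian networks. arXiv:2610.11597.
\bibitem[DG]{DG} J. Ding and S. Goswami. Upper bounds on Liouville first-passage percolation and Watabiki's prediction. \emph{Comm. Pure Appl. Math.} 72, 2019.
\bibitem[DGZ]{DGZ} J. Ding, E. Gwynne and Z. Zhuang. Percolation of thick points of the log-correlated Gaussian field in high dimensions. arXiv:2410.22075.
\bibitem[DPR]{DPR} A. Drewitz, A. Pr\'evost and P.-F. Rodriguez. The sign clusters of the massless Gaussian free field percolate on $\mathbb Z^d$, $d\ge3$ (and more). arXiv:1708.03285.
\bibitem[EMZ]{EMZ} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2020.
\bibitem[GBY]{GBY} S. Ghosh, K. Balasubramanian and X. Yang. Fractal Gaussian Networks: a sparse random graph model based on Gaussian Multiplicative Chaos. arXiv:2008.03038.
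\bibitem[GMPS]{GMPS} S. Galhotra, A. Mazumdar, S. Pal and B. Saha. The geometric block model. arXiv:1709.05510.
\bibitem[GNW]{GNW} J. Gaudio, X. Niu and E. Wei. Exact community recovery in the geometric SBM. arXiv:2307.11196.
\bibitem[Kui]{Kui} N. Kuiper. On $C^1$-isometric imbeddings I, II. \emph{Indag. Math.} 17, 1955.
\bibitem[Lov]{Lov} L. Lov\'asz. \emph{Large Networks and Graph Limits}. AMS, 2012.
\bibitem[LW]{LW} T. Lupu and W. Werner. A note on Ising random currents, Ising-FK, loop-soups and the Gaussian free field. \emph{Electron. Commun. Probab.} 21, 2016.
\bibitem[Mad]{Mad} T. Madaule. Maximum of a log-correlated Gaussian field. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 51, 2015.
\bibitem[Nas]{Nas} J. Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60, 1954.
\bibitem[RV]{RV} R. Rhodes and V. Vargas. Gaussian multiplicative chaos and applications: a review. \emph{Probab. Surv.} 11, 2014.
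\bibitem[Sha]{Sha} A. Shamov. On Gaussian multiplicative chaos. \emph{J. Funct. Anal.} 270, 2016.
\bibitem[Sub]{Sub} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.} 74, 2021.
\end{thebibliography}
\end{document}
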